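\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{informaltheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\step}{\mathrm{step}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\qacc}{q_{\mathrm{acc}}}
\newcommand{\qrej}{q_{\mathrm{rej}}}
\newcommand{\blank}{\square}
\newcommand{\Cfg}{\mathrm{Cfg}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}

\title{Susceptibilities for Turing Machines without Covariances}
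\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Snikkers, Salazar, Murfet and
Troiani \cite{SSMT26}: path separation in a Turing machine forces blocks of rank
at most two in its susceptibility matrix, and a recoding symmetry of the machine
forces a permutation symmetry of that matrix. The susceptibility matrix is, up
to a constant, the velocity of a curve of matrices, and we work with the curve
itself. Path separation makes its blocks have rank at most \emph{one}, and a
recoding symmetry fixes it pointwise. Both theorems follow from the definitions,
without computing the derivative.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

We study why the algorithm implemented by a Turing machine is visible in its
susceptibilities. These were developed as a tool for interpreting neural
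networks in \cite{BWHM26}; see \cite{EM26} for an exposition. They make sense
for Turing machines because transition tables are the vertices of a continuous
space $W$ of \emph{noisy} machines \cite{CM18,CMW21}. Murfet and Troiani
\cite{MT25} argued that the geometry of a loss on $W$ should reflect features of
a program such as independent control paths. Snikkers, Salazar, Murfet and
Troiani \cite{SSMT26} proved two theorems of this kind about susceptibilities.
Their proofs are the only earlier ones known to us.

Let $M$ be a machine which is correct on a finite set $I$ of inputs. Write
$h_x(w)$ for the probability that the noisy machine $w$ errs on $x$, and $H$ for
the average of $h_x^2$ over the inputs. Moving a fraction $\eps$ of the weight
onto $x$ changes this loss to $H_x^\eps=(1-\eps)H+\eps h_x^2$. A
\emph{component} $C$ is one entry of the transition table, and its \emph{slice}
$S_C\subseteq W$ consists of the noisy machines that agree with $M$ outside $C$.
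For a prior $\varphi$ and an inverse temperature $\beta$, the
\emph{susceptibility matrix} is by definition
\begin{equation}\label{eq:intro}
  \chi=\lim_{\eps\to0}\frac{G(\eps)-G(0)}{\beta\eps},
  \qquad\text{where}\qquad
  G_x^C(\eps)=\frac{\int_{S_C}H\,e^{-\beta H_x^\eps}\,\varphi}
                   {\int_W e^{-\beta H_x^\eps}\,\varphi}.
\end{equation}

Both proofs in \cite{SSMT26} start by evaluating this limit. They use the
fluctuation--dissipation identity \cite[Lemma~1]{BWHM26} to express $\chi$ as a
covariance involving a delta function, and then analyse the covariance. The
point of this paper is that the structure is easier to see in $G(\eps)$, where
it can be read off the fraction \eqref{eq:intro}. We obtain both theorems under
their original hypotheses. The two proofs, in Section~\ref{sec:theorems}, use no
preparatory lemma and no cited result.

\subsection{Path separation and rank-one blocks}

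Consider the machine $M_1$ of \cite{SSMT26}, which scans its input in the
initial state $q_0$ looking for an $\texttt A$ or a $\texttt 0$. If it finds one
it enters a state $s_1$, from which it goes on to accept. If it reaches a blank
first it enters a state $s_2$, from which it goes on to reject. Accepted inputs
avoid $R=\{s_2,\qrej\}$ and rejected inputs avoid $A=\{s_1,\qacc\}$. Such a pair
is a \emph{path separation partition}. Let $X_{\acc,R}$ be the block of $\chi$
whose rows are the accepted inputs and whose columns are the components with
state in $R$, and define $X_{\rej,A}$ likewise.

\begin{informaltheorem}[Informal]
At a path separation partition, $X_{\acc,R}$ and $X_{\rej,A}$ have rank at most
$2$, and the corresponding blocks of $G(\eps)$ have rank at most $1$. The
precise statement is Theorem~\ref{thm:rank}.
\end{informaltheorem}

The bound on $\chi$ is \cite[Theorem~4.5]{SSMT26}. There the covariance is
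expanded into four terms, one of them is shown to vanish, and the others are
regrouped into a combination of two vectors. We keep only the observation that
noise in an unread entry cannot cause an error \cite[Lemma~4.3]{SSMT26}, which
we reprove. It implies that in these blocks the numerator in \eqref{eq:intro}
does not depend on the row. The denominator never depends on the column, so the
rank is at most one. The number $2$ appears because a difference quotient has
two terms. This last step is the classical fact that tangent lines are limits of
secant lines, applied to matrices of rank one; see \cite[\S1]{OR13}.

\subsection{Recoding symmetries and permutation symmetries}

The table of $M_1$ is also unchanged by the relabelling
$\texttt A\leftrightarrow\texttt 0$, $\texttt B\leftrightarrow\texttt 1$ of its
input symbols. A relabelling $g$ of symbols and states which preserves the table
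of a machine is a \emph{recoding symmetry}.

\begin{informaltheorem}[Informal]
If a recoding symmetry $g$ of $M$ respects the noisy dynamics, the input
distribution and the prior, then $\chi_{g\cdot x}^{g\cdot C}=\chi_x^C$ for all
$x$ and $C$, and the same is true of $G(\eps)$. The precise statement is
Theorem~\ref{thm:symmetry}.
\end{informaltheorem}

The identity for $\chi$ is \cite[Theorem~4.13]{SSMT26}. Its proof there has
three stages. An induction on classical runs shows that the target map is
equivariant (Proposition~3.8 and Corollary~3.9). A second induction, on noisy
runs, is combined with this to show that the loss is invariant (Remark~4.9,
Lemma~4.11 and Proposition~4.12). The Gibbs distribution, the delta function and
the covariance are then transformed under $w\mapsto g\cdot w$.

We use the same invariance of the loss and the same change of variables, which
is the usual invariance argument of Bayesian statistics \cite{Eat89}. The first
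stage disappears when $1-h_x(w)$ is written as the inner product of the outputs
of $w$ and of $M$, since the target map no longer occurs. The third becomes a
substitution in two ordinary integrals.

\subsection{Further contributions}

Since the proofs apply to the whole curve $G$, they also constrain responses of
higher order (Remark~\ref{rem:higher}). They cover other losses as well, and the
rank argument covers the finite-sample estimator, for which \cite{SSMT26} makes
a separate calculation (Appendix~\ref{app:variants}).

\section{Noisy Turing machines}\label{sec:setup}

This section and the next contain the definitions we need from
\cite[\S\S2--4]{SSMT26}. For a finite set $Z$ we regard the simplex $\Delta Z$
of probability distributions as a subset of $\mathbb R^Z$, with the standard
inner product $\langle-,-\rangle$, and we identify the elements of $Z$ with its
vertices.

\subsection{Codes and cycle maps}

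Fix a finite alphabet $\Sigma$ with blank $\blank$, a finite set of states $Q$
containing $q_0,\qacc,\qrej$, the set of head moves $D=\{-1,0,1\}$, and a
running time $T\in\mathbb N$.

\begin{definition}
A \emph{component} is a triple $C=(\sigma,r,f)$ with $\sigma\in\Sigma$, $r\in Q$
and $f\in\{\Sigma,Q,D\}$. We write $\mathcal C$ for the set of components and
put $W_C:=\Delta f$. The space of \emph{noisy Turing machines} is
\[
  W:=\prod_{C\in\mathcal C}W_C .
\]
The \emph{code} $[M]$ of a Turing machine is the vertex of $W$ whose three
entries at $(\sigma,r)$ are the symbol written, the state entered and the move
made when $M$ reads $\sigma$ in state $r$.
\end{definition}

A \emph{configuration} $(\tau,r)$ consists of a state $r$ and a tape
$\tau\colon\mathbb Z\to\Sigma$ with finitely many non-blank squares, indexed so
that the head reads $\tau(0)$. One step of $M$ is a map $\step_{[M]}$ from the
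set $\Cfg$ of configurations to itself. Allowing tape values in $\Delta\Sigma$
and a state in $\Delta Q$ gives the set $\Delta\Cfg\supseteq\Cfg$ of \emph{noisy
configurations}. The initial configuration $z_x$ of a word $x\in\Sigma^*$ has
state $q_0$, the word $x$ starting at square $0$, and blanks elsewhere. The
\emph{run} of $M$ on $x$ is the sequence $\step_{[M]}^t(z_x)$, $0\le t\le T$.

\begin{definition}
A \emph{cycle map} is a family of maps $F_w\colon\Delta\Cfg\to\Delta\Cfg$,
indexed by $w\in W$, such that $F_{[M]}=\step_{[M]}$ on $\Cfg$ for every machine
$M$, and such that each \emph{output}
\[
  p_x(w):=\text{the state part of }F_w^T(z_x)\ \in\ \Delta Q
\]
is continuous in $w$.
\end{definition}

\begin{remark}
In \cite{SSMT26}, $F_w$ is one period of a smoothly relaxed pseudo-universal
Turing machine (pseudo-UTM) with $w$ on its description tape. By definition such
a relaxation is smooth, and on classical data one period performs one step of
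the simulated machine. All the cycle maps considered there are therefore cycle
maps in our sense.
\end{remark}

\subsection{Losses, slices, and susceptibilities}

Fix a cycle map, a finite set $I\subseteq\Sigma^*$, a distribution $q$ with
support $I$, and a target map $y\colon I\to Q$. For $x\in I$ put
\[
  h_x(w):=1-p_x(w)_{y(x)},\qquad
  H:=\sum_{x\in I}q(x)\,h_x^2,\qquad
  H_x^\eps:=(1-\eps)H+\eps h_x^2 .
\]
A machine $M$ is a \emph{classical solution} if its run on each $x\in I$ ends in
the state $y(x)$. We fix such an $M$ from now on. Since $p_x([M])$ is the vertex
$y(x)$, the error probability is
\begin{equation}\label{eq:error}
  h_x(w)=1-\bigl\langle p_x(w),\,p_x([M])\bigr\rangle .
\end{equation}

The \emph{slice} along a component $C$ is
\[
  S_C:=\{w\in W: w_{C'}=[M]_{C'}\text{ for all }C'\ne C\}\cong W_C .
\]
We integrate over $W$ and over $S_C$ with respect to their Euclidean volumes.
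Fix $\beta>0$ and a probability density $\varphi$ on $W$. As is necessary for
susceptibilities to be defined, $H\varphi$ is assumed integrable on each slice.

\begin{definition}
For $x\in I$ and $C\in\mathcal C$ let
\begin{equation}\label{eq:G}
  G_x^C(\eps):=\frac{\int_{S_C}H\,e^{-\beta H_x^\eps}\,\varphi}
                    {\int_W e^{-\beta H_x^\eps}\,\varphi}.
\end{equation}
The \emph{susceptibility matrix} of $M$ is
\begin{equation}\label{eq:chi}
  \chi:=\lim_{\eps\downarrow0}\frac{G(\eps)-G(0)}{\beta\eps}
  \ \in\ \mathbb R^{I\times\mathcal C}.
\end{equation}
\end{definition}

\begin{remark}
This is \cite[Definitions~2.16 and~2.17]{SSMT26} written out. The component
observable $\phi_C$ used there is $H$ times the delta function of $S_C$, and
\eqref{eq:G} is what is meant by its expectation under the Gibbs density
proportional to $e^{-\beta H_x^\eps}\varphi$. The limit exists, and indeed $G$
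is smooth: both integrals have the form $\int e^{\eps b}\,d\mu$ with $b$ bounded
and $\mu$ a finite measure, and the denominator is positive.
\end{remark}

\section{Structures in Turing machines}\label{sec:structures}

\subsection{Path separation partitions}

Let $I_\acc:=y^{-1}(\qacc)$ and $I_\rej:=y^{-1}(\qrej)$. For $B\subseteq Q$ let
$\mathcal C_B$ be the set of components $(\sigma,r,f)$ with $r\in B$.

\begin{definition}
A partition $Q\setminus\{q_0\}=A\sqcup R$ with $\qacc\in A$ and $\qrej\in R$ is
a \emph{path separation partition} if the runs of $M$ on $I_\acc$ avoid $R$ and
its runs on $I_\rej$ avoid $A$. The \emph{off-diagonal blocks} of a matrix in
$\mathbb R^{I\times\mathcal C}$ are its restrictions to
$I_\acc\times\mathcal C_R$ and to $I_\rej\times\mathcal C_A$. Those of $\chi$
are denoted $X_{\acc,R}$ and $X_{\rej,A}$.
\end{definition}

\subsection{Recoding symmetries}

\begin{definition}
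A \emph{recoding} $g=(a,s)$ consists of a permutation $a$ of $\Sigma$ which
fixes $\blank$ and, applied letter by letter, permutes $I$, together with a
permutation $s$ of $Q$ which fixes $q_0,\qacc,\qrej$. It acts on symbols by $a$,
on states by $s$, and trivially on moves. It acts on distributions over these by
permuting coordinates, and on words and noisy configurations entry by entry. On
components and noisy machines it acts by
\[
  g\cdot(\sigma,r,f):=(a(\sigma),s(r),f),\qquad
  (g\cdot w)_{g\cdot C}:=g\cdot w_C .
\]
We call $g$ a \emph{symmetry} of $M$ if $g\cdot[M]=[M]$.
\end{definition}

\section{Theorems}\label{sec:theorems}

Each theorem has one hypothesis on the cycle map, stated just before it. These
are the hypotheses of \cite[Definitions~4.1 and~4.8]{SSMT26}.

\subsection{Rank bounds from path separation}

\begin{definition}
The cycle map is \emph{unmatched-component invariant} if, whenever $w$ differs
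from a classical code $[N]$ only in a component $(\sigma,r,f)$, the maps $F_w$
and $F_{[N]}$ agree at every $(\tau,r')\in\Cfg$ with
$(\tau(0),r')\ne(\sigma,r)$.
\end{definition}

\begin{theorem}\label{thm:rank}
Suppose that the cycle map is unmatched-component invariant and that
$A\sqcup R$ is a path separation partition of the classical solution $M$. Then
the off-diagonal blocks of $G(\eps)$ have rank at most $1$ for every $\eps$, and
\[
  \rank(X_{\acc,R})\le2,\qquad \rank(X_{\rej,A})\le2 .
\]
\end{theorem}

\begin{proof}
Let $(x,C)$ lie in an off-diagonal block and let $w\in S_C$. The run of $M$ on
$x$ never enters the state of $C$, so $F_w$, like $F_{[M]}$, sends each
configuration of this run to the next. Hence $h_x(w)=0$. Thus
$H_x^\eps=(1-\eps)H$ on $S_C$, and \eqref{eq:G} reads
\begin{equation}\label{eq:factor}
  G_x^C(\eps)=
  \underbrace{\Bigl(\int_W e^{-\beta H_x^\eps}\,\varphi\Bigr)^{-1}}
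    _{\text{independent of }C}\ \cdot\
  \underbrace{\int_{S_C}H\,e^{-\beta(1-\eps)H}\,\varphi}
    _{\text{independent of }x}.
\end{equation}
So the block of $G(\eps)$ has rank at most $1$, and the block of the difference
quotient in \eqref{eq:chi} has rank at most $2$. Its $3\times3$ minors vanish,
and by continuity so do those of its limit.
\end{proof}

\subsection{Susceptibility symmetry from recoding symmetry}

\begin{definition}
The cycle map is \emph{recoding equivariant} if
$F_{g\cdot w}(g\cdot z)=g\cdot F_w(z)$ for all recodings $g$, all $w\in W$ and
all $z\in\Delta\Cfg$.
\end{definition}

\begin{theorem}\label{thm:symmetry}
Suppose that the cycle map is recoding equivariant and that $g$ is a symmetry of
the classical solution $M$, with $q(g\cdot x)=q(x)$ on $I$ and
$\varphi(g\cdot w)=\varphi(w)$ on $W$. Then for all $x\in I$, $C\in\mathcal C$
and $\eps$,
\[
  G_{g\cdot x}^{g\cdot C}(\eps)=G_x^C(\eps),\qquad
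  \chi_{g\cdot x}^{g\cdot C}=\chi_x^C .
\]
\end{theorem}

\begin{proof}
As $z_{g\cdot x}=g\cdot z_x$, applying equivariance $T$ times gives
$p_{g\cdot x}(g\cdot w)=g\cdot p_x(w)$ for all $w$, including
$w=[M]=g\cdot[M]$. Permuting coordinates preserves inner products, so by
\eqref{eq:error}
\[
  h_{g\cdot x}(g\cdot w)
  =1-\bigl\langle g\cdot p_x(w),\,g\cdot p_x([M])\bigr\rangle=h_x(w).
\]
Replacing $w$ by $g\cdot w$ therefore only reorders the sum defining $H$, and
both integrands in \eqref{eq:G} are unchanged under
$(x,w)\mapsto(g\cdot x,g\cdot w)$. The map $w\mapsto g\cdot w$ permutes
coordinates and fixes $[M]$, so it carries $W$ isometrically onto $W$ and $S_C$
isometrically onto $S_{g\cdot C}$. This gives the identity for $G$, and
\eqref{eq:chi} gives the identity for $\chi$.
\end{proof}

\begin{remark}\label{rem:higher}
On the slice of a component that $x$ never consults, putting more weight on $x$
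is merely a change of inverse temperature from $\beta$ to $\beta(1-\eps)$. This
is the meaning of \eqref{eq:factor}, and it is not confined to first order. By
the Leibniz rule, the off-diagonal blocks of the $k$-th derivative $G^{(k)}(0)$
have rank at most $k+1$ under the hypotheses of Theorem~\ref{thm:rank}. Under
those of Theorem~\ref{thm:symmetry}, every $G^{(k)}(0)$ has the same permutation
symmetry as $\chi$.
\end{remark}

\appendix

\section{Other losses and estimated susceptibilities}\label{app:variants}

The experiments of \cite{SSMT26} use the log-loss, rescale the columns of
$\chi$, replace integrals by sample means, and \emph{standardise} each column by
subtracting its mean and dividing by its standard deviation (if nonzero). These
changes are treated in \cite[Proposition~B.1, Remark~B.2, Lemma~B.8 and
Proposition~B.9]{SSMT26}. The arguments above handle them together. Nothing in
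this appendix is needed for the main theorems.

Let $\omega\colon[0,1]\to(-\infty,\infty]$ be measurable with $\omega(0)=0$, and
put
\[
  \ell_x:=\omega\circ h_x,\qquad L:=\sum_x q(x)\,\ell_x,\qquad
  L_x^\eps:=(1-\eps)L+\eps\ell_x .
\]
Given measures $\nu$ on $W$ and $\nu_C$ on $S_C$, concentrated where $L$ is
finite, redefine
\[
  G_x^C(\eps):=\int_{S_C}L\,e^{-\beta L_x^\eps}\,d\nu_C
  \Big/\int_W e^{-\beta L_x^\eps}\,d\nu .
\]

\begin{proposition}\label{prop:variants}
Suppose that this $G(\eps)$ is defined for small $\eps\ge0$ and that the limit
\eqref{eq:chi} exists. Then Theorem~\ref{thm:rank} remains true for these
$\eps$. So does Theorem~\ref{thm:symmetry}, if invariance of the prior is taken
to mean $g_*\nu=\nu$ and $g_*\nu_C=\nu_{g\cdot C}$ for all $C$. Both conclusions
about $\chi$ survive standardisation.
\end{proposition}

\begin{proof}
The identities $h_x(w)=0$ and $h_{g\cdot x}(g\cdot w)=h_x(w)$ imply the same
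identities for $\ell_x$, and the two proofs need nothing else about the loss.
The first uses no property of the measures and the second uses only their
invariance.

The columns of $G(0)$ are constant. An off-diagonal block of the difference
quotient therefore still has rank at most $2$ after a column $\mathbf 1$ of ones
is adjoined, and this passes to the limit. Standardisation replaces each column
by a linear combination of itself and $\mathbf 1$, so it preserves the bound. It
preserves the symmetry because the columns $C$ and $g\cdot C$ are rearrangements
of one another, and so have the same mean and standard deviation.
\end{proof}

\begin{example}
Take the log-loss $\omega(h)=-\log(1-h)$ and finite measures with $\nu\ne0$.
Since $0\le\ell_x\le L/q(x)$, both integrands and their $\eps$-derivatives are
uniformly bounded for $0\le\eps\le\frac12$, so the limit \eqref{eq:chi} exists.
If $\nu=e^{\beta L}P$ and $\nu_C=e^{\beta L}P_C$ for probability measures $P$
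and $P_C$, the quotient rule identifies it as
\[
  -\E_{P_C}\bigl[L(\ell_x-L)\bigr]+\E_{P_C}[L]\;\E_P[\ell_x-L].
\]
When $P$ and $P_C$ are the Gibbs distributions on $W$ and $S_C$, this is the
renormalised susceptibility of \cite[\S5.2]{SSMT26}. When they are the empirical
measures of samples of finite loss, it is the estimator used there. The exact
rank bound at every sample size is thus a case of
Proposition~\ref{prop:variants}. Empirical measures are usually not invariant,
and we make no claim of exact symmetry for the estimator.
\end{example}

\end{document}
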